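\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{indentfirst}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prop}[2]{\par\medskip\noindent\textit{Proposition #1. #2}\par\smallskip}
\newcommand{\pf}{\noindent\textit{Proof}. }
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\title{Profitability of mediated collusion and market transparency in a search market: a sharp bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
This paper asks how much a cartel can earn when its members are too impatient to sustain the monopoly price. There are $N$ firms and buyers with unit demand. A share $\lambda$ of the buyers sees every price, and the others search sequentially. The cartel has a mediator, who recommends prices in private and arranges voluntary side payments that balance in expectation. For every $N$, $\lambda$ and discount factor, an explicit system of differential equations bounds the profit of reservation price equilibria supported by Nash reversion. The bound is the exact supremum at every discount factor if the search cost is high enough. For any search cost, it is exact on an interval of discount factors that extends below the critical one. When search is prohibitively costly, the bound covers every equilibrium of the repeated game, and below the critical discount factor it falls strictly with transparency on the range $\lambda\geq (N-2)/(2N-2)$. The first section presents the model and the results. The second contains the proofs, which match a weighting of the firms' deviations with an explicit joint distribution of prices.
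\end{abstract}

\section{Introduction}

Petrikaite (2016), for two firms, and De Tullio and Puleio (2021), for any number of firms, study how patient the sellers in a search market must be in order to charge the monopoly price. Their answer is a critical discount factor. It does not say what a cartel achieves below that threshold, and so it does not measure the harm that transparency prevents. This is the question addressed here.

The market is that of Stahl (1989), in the unit demand version of Janssen et al (2005). There are $N\geq2$ firms with zero cost and discount factor $\delta\in(0,1)$. In each period a new unit mass of buyers values the good at $v$, and firms choose prices in $[0,v]$. A share $\lambda\in(0,1)$ of the buyers, the shoppers, buys from the cheapest firm, with ties split evenly. Each other buyer gets a free quotation from a random firm and pays $s>0$ for each further one, in random order and with perfect recall. In the symmetric static equilibrium these buyers accept prices up to $\min\{v,p^*\}$, where
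$$p^*=\frac{s}{1-G},\qquad G=\int_0^1\frac{dy}{1+\frac{\lambda}{1-\lambda}Ny^{N-1}},$$
and the industry earns $\Pi^*=(1-\lambda)\min\{v,p^*\}$. Reversion to this equilibrium sustains the monopoly price if and only if
$$\delta\geq\delta^*=\frac{\lambda(N-1)}{1+\lambda(N-1)-\Pi^*/v}.$$
The two papers above show that $\delta^*$ first falls and then rises with $\lambda$ on the range where $p^*<v$. Elsewhere the static equilibrium is that of Varian (1980), and $\delta^*=1-1/N$.

We give the cartel a mediator. Each period has three stages.
\begin{enumerate}
\item The mediator draws a vector of prices and tells each firm its own component.
\item Firms set prices, trade takes place, and prices become public.
\item The mediator proposes side payments. Each firm either settles or leaves the cartel.
\end{enumerate}
The mediator follows a known plan, which may depend on the whole history. Payments are bounded, and in no period may the mediator lose money in expectation.\footnote{This is the budget constraint of the ring centre in Graham and Marshall (1987). \textit{Proposition 9} gives conditions under which payments can be made to balance in every realization.} A firm that disobeys or leaves pays and receives nothing, and the static equilibrium is played from then on. Buyers know the plan and the past, but not the current draw. As in the earlier papers, we consider reservation price equilibria: in each period there is a publicly known $r\leq v$ such that uninformed buyers optimally accept any price up to $r$, and no recommendation exceeds $r$. Let $\bar\Pi$ be the supremum of average discounted industry profit over these equilibria.

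Section 2.2 defines a function $\tau(\eta)$, which depends only on $N$ and $\lambda$, through a system of three differential equations. Put
\begin{equation}\label{B}
B=\Pi^*+\inf_{0\leq\eta<(1-\delta)/\delta}\ \frac{v\,\tau(\eta)-\Pi^*}{1-\eta\,\delta/(1-\delta)}.
\end{equation}
The main result, \textit{Proposition 7}, is that $\bar\Pi\leq B$ for all parameters, and that
$$\bar\Pi=B\quad\text{for every }\delta\text{ whenever }\quad s\geq\frac{N\lambda}{1+(N-1)\lambda}\,v.$$
For any smaller $s>0$, equality holds for all $\delta$ above some $\delta_0<\delta^*$. When $s\geq v$ nobody searches, and $B$ then bounds the profit of every equilibrium of the repeated game, tacit or explicit, whatever the punishments and the monitoring.

Two economic conclusions follow. First, $\delta^*$ remains the exact threshold for monopoly profit, but collusion does not break down there. For every search cost, the loss just below $\delta^*$ is at most of second order, and the cartel earns more than $\Pi^*$ at every $\delta>0$. Second, transparency matters even where $\delta^*$ does not depend on it. If $s\geq v$ and $\delta<1-1/N$, then $\bar\Pi$ is strictly decreasing in $\lambda$ on the range $\lambda\geq(N-2)/(2N-2)$. This range contains every duopoly and every market in which at least half of the buyers are shoppers.

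The closest earlier work is Ortner, Sugaya and Wolitzky (2024). They study a mediated cartel with a given maximal penalty and no uninformed buyers, and their main result characterizes the optimum for two bidders. Here the number of firms is arbitrary, the resources for enforcement are endogenous and transferable, and uninformed buyers make price increases tempting. That randomization helps an impatient cartel is also a theme of Bernheim and Madsen (2017) and of Kawai, Nakabayashi and Ortner (2024). For one-shot games, Jann and Schottm\"uller (2015) show that correlation does not help symmetric Bertrand competitors, and Pavlov (2023) shows that it can help three or more bidders in an all-pay auction. Two general ideas are borrowed. The reduction of a repeated game with transfers to a static problem follows Levin (2003) and Goldl\"ucke and Kranz (2012). The use of weighted deviations as a dual certificate follows Hart and Schmeidler (1989) and Myerson (1997). The contribution of this paper is the solution of the resulting infinite-dimensional problem.

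\section{The optimal cartel}

Throughout, we write
$$n=N-1,\quad b=\frac{1-\lambda}{N\lambda},\quad \kappa=\frac{1+b}{n},\quad \beta=\frac{b}{1+b},\quad \rho=\frac{\delta}{1-\delta}.$$
Note that $\lambda(1+Nb)=1$, that $\kappa\leq1+b$, and that $1-\beta=N\lambda/(1+n\lambda)$. If no price in $x=(x_1,\dots,x_N)$ exceeds the reservation price, firm $i$ earns
$$\pi_i(x)=\lambda x_i\,\bigl(b+\text{its share of the shoppers}\bigr).$$
For a real number $a$, let $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$.

\subsection{Reducing the problem to one period}

A \textit{scheme with cap $r$} is a random price vector $x\in[0,r]^N$, together with integrable random bonuses $e_1,\dots,e_N\geq0$, such that for each $i$, almost surely,
\begin{equation}\label{IC}
\E[\pi_i(x)+e_i\mid x_i]\ \geq\ \E[\pi_i(z,x_{-i})\mid x_i]\qquad\text{for all }z\in[0,r].
\end{equation}
Its profit is $\Pi=\E\sum_i\pi_i(x)$ and its cost is $C=\E\sum_ie_i$. Multiplying the cap, prices and bonuses by a positive constant gives another scheme. So does a lottery between two schemes with the same cap.

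\prop{1}{(i) Let $0\leq\eta<1/\rho$. If $\Pi-\eta C\leq A$ for every scheme with cap at most $v$, then $\bar\Pi\leq\Pi^*+(A-\Pi^*)/(1-\eta\rho)$.
(ii) If a symmetric scheme with bounded bonuses satisfies $C\leq\rho(\Pi-\Pi^*)$, and its cap is an optimal reservation price against it, then $\bar\Pi\geq\Pi$.}

\pf (i) Fix an equilibrium. Let $\Pi_t$ be expected industry profit in period $t$, and let $\hat\Pi=\sup_t\Pi_t$. Consider firm $i$'s net side payment received in period $t$, plus the discounted excess of its later payoffs over $\Pi^*/N$ per period. Let $e_i$ be the expectation of this sum given what the firm knows when it sets its price.

The firm could obey and then leave, so $e_i\geq0$. It could disobey, so \eqref{IC} holds conditionally on the reservation price. Hence $\Pi_t-\eta\,\E\sum_ie_i\leq A$. The mediator's budget gives
$$\E\sum_ie_i\leq\sum_{j\geq1}\delta^j(\Pi_{t+j}-\Pi^*)\leq\rho(\hat\Pi-\Pi^*).$$
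Therefore $\hat\Pi\leq A+\eta\rho(\hat\Pi-\Pi^*)$, which proves the claim.

(ii) Use the scheme in every period, and pay firm $i$ the net amount $e_i-C/N$. The mediator breaks even. Staying in the cartel is worth $\rho(\Pi-\Pi^*)/N\geq C/N$ more than leaving it. So each firm settles, and obedience brings it at least $e_i$ on top of its current profit, relative to reversion. By \eqref{IC} it obeys, since a price above the reservation price sells nothing. \done

If $s\geq v$, a firm can always secure $\Pi^*/N$ per period by charging $v$ and paying nothing. The proof of (i) then applies to every Nash equilibrium of the repeated game, with any monitoring and any punishments. Without a mediator, $x_i$ is the outcome of the firm's own randomization.

A simple family of schemes gives a first lower bound. For $a\in(0,1]$, let prices be independent with
$$\Pr(x_i\geq z)^n=\min\{1,\ (b+a^n)r/z-b\},\qquad 0<z\leq r.$$
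The price $r$ has probability $a$. Pay the bonus $\lambda ra^n n/N$ at that price and nothing otherwise. Every recommendation then yields $\lambda(b+a^n)r$, and no deviation yields more. This is a scheme, with
\begin{equation}\label{ind}
\Pi=r\,[1-\lambda+\lambda(Na^n-na^N)],\qquad C=n\lambda ra^N.
\end{equation}

\prop{2}{For every $s>0$ and $\delta\in(0,1)$, $\bar\Pi>\Pi^*$. Moreover, $\bar\Pi=v$ for $\delta\geq\delta^*$, and $v-\bar\Pi=O((\delta^*-\delta)^2)$ as $\delta\uparrow\delta^*$.}

\pf The mean price is $rG_a$, where $G_a$ increases from $G$ to $1$ as $a$ goes from $0$ to $1$. Prices are independent and identically distributed, so $r=\min\{v,s/(1-G_a)\}$ is an optimal reservation price. It satisfies $(1-\lambda)r\geq\Pi^*$. By \eqref{ind}, $\Pi>\Pi^*$, and $C\leq\rho(\Pi-\Pi^*)$ whenever $na\leq\delta N$. This proves the first claim.

Put $C_0=n\lambda v$ and $\rho^*=C_0/(v-\Pi^*)=\delta^*/(1-\delta^*)$. For $a=1-\varepsilon$ with $\varepsilon\geq0$ small, we have $r=v$, $\Pi=v-O(\varepsilon^2)$ and $C=C_0(1-N\varepsilon)+O(\varepsilon^2)$. Take $\varepsilon=0$ if $\rho\geq\rho^*$. Otherwise take $\varepsilon$ to be a sufficiently large constant multiple of $\rho^*-\rho$. \done

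\subsection{Deriving the bound}

By \textit{Proposition 1}, we need the maximum of $\Pi-\eta C$ over all schemes, where $\eta$ is the shadow price of a bonus. The solution pairs each low price $p$ with a high price $q$. The constraints that matter for a firm told $q$ are the cuts to $[p,q]$. Those that matter for a firm told $p$ are the increases to an interval $[c,q]$.

Fix $\eta>0$. Define functions $p,q,K$ of $u\geq0$ by $p(0)=q(0)=1$, $K(0)=0$ and
\begin{equation}\label{ode}
K'=\frac{\kappa}{q}+\frac bp,\qquad
q'=\frac{\kappa\,(1+b-bq/p)}{1+\kappa K},\qquad
p'=-\frac{b\,(1-\kappa+\kappa c/q)}{1+\min\{bK,\eta\}}.
\end{equation}
To specify $c$, define $\psi$ on the prices reached so far by
$$\psi(q(u))=\kappa u,\qquad\psi(p(u))=-bu,$$
so that $K=\int_p^qd\psi(z)/z$. Then $c(u)$ is the least number in $[p(u),q(u)]$ with
$$b\int_{c(u)}^{q(u)}\frac{d\psi(z)}{z}\leq\eta.$$
Stop at the first $u=T$ at which $\kappa K=\eta$ or $p=\beta q$, and put
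$$\ell=p(T),\qquad R=q(T),\qquad \tau(\eta)=1/R.$$
Put also $\tau(0)=1$.

\prop{3}{The system has a unique solution, and $T\leq\eta/(\kappa b)$. On $[0,T)$ we have $0<q'\leq\kappa$ and $-b\leq p'<0$. There is $u_1\in(0,T]$ such that $c=p$ on $[0,u_1]$, while on $(u_1,T]$ we have $bK>\eta$ and $c$ is strictly increasing and at most $1$. If $b\leq\kappa$, then $u_1=T$.}

\pf As long as $\beta q<p\leq c\leq q$, we have $0<1+b-bq/p\leq1$ and
$$1\geq1-\kappa+\kappa c/q>1-\kappa(1-\beta)=1-1/n\geq0.$$
This gives the bounds on $p'$ and $q'$. It follows that $\beta\leq p\leq1\leq q\leq1/\beta$ and $K'\geq b$. So the solution stays bounded and stops by $u=\eta/(\kappa b)$.

While $bK\leq\eta$ we have $c=p$, and \eqref{ode} is a smooth ordinary differential equation. If it stops during this phase, put $u_1=T$. This must happen when $b\leq\kappa$.

Otherwise, let $u_1$ be the point at which $bK=\eta$, and write $\Theta(x)=\int_1^xd\psi(z)/z$. For $u\geq u_1$, the definition of $c$ reads
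\begin{equation}\label{c}
\Theta(c(u))=\int_0^u\frac{\kappa}{q(w)}\,dw-\frac\eta b.
\end{equation}
The right side increases strictly from $\Theta(p(u_1))$ and is at most $\kappa u-\eta/b\leq0$. Hence $c$ increases within $[p(u_1),1]$. On that interval $\Theta$ is known from the first phase, and its inverse is Lipschitz because $p'$ is bounded. Adding $\int_0^u\kappa/q$ as a fourth unknown therefore makes the second phase an ordinary differential equation with a Lipschitz right side. \done

To each price $x\in[\ell,R]$ attach an interval $I(x)$ and an atomless measure $\omega_x$ on it:
\begin{align*}
x=q(u):&\qquad I(x)=[p(u),q(u)],\qquad\omega_x(dz)=\kappa\,d\psi(z)/z;\\
x=p(u):&\qquad I(x)=[c(u),q(u)],\qquad\omega_x(dz)=b\,d\psi(z)/z.
\end{align*}
The total masses are $\kappa K$ and $\min\{bK,\eta\}$, so they never exceed $\eta$. The system \eqref{ode} was chosen to make
\begin{equation}\label{J}
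J(x):=x+\int(x-z)\,\omega_x(dz)=1+\psi(x).
\end{equation}
Indeed, at $x=q(u)$ and at $x=p(u)$ this identity reads
\begin{align}
q\,(1+\kappa K)&=1+\kappa(1+b+\kappa)u,\label{Iq}\\
p\,(1+\min\{bK,\eta\})&=1-bu+b\,(\kappa u-\psi(c)).\label{Ip}
\end{align}
Both equations hold at $u=0$. In each, the two sides have the same derivative by \eqref{ode}. For \eqref{Ip}, use that $\psi(c)$ has derivative $-b$ before $u_1$ and, by \eqref{c}, derivative $\kappa c/q$ after $u_1$.

\prop{4}{For every $\eta\geq0$, every scheme with cap $r$ satisfies $\Pi-\eta C\leq r\tau(\eta)$.}

\pf The case $\eta=0$ is clear. Let $\eta>0$ and rescale so that $r=R$. We must show that $\Pi-\eta C\leq1$. For $x<\ell$ put $\omega_x=\omega_\ell$ and $\psi(x)=\psi(\ell)$, so that $J\leq1+\psi$ on $[0,R]$. For a price vector $x$ define
$$L(x)=\sum_i\Bigl[\pi_i(x)+\int\bigl(\pi_i(x)-\pi_i(z,x_{-i})\bigr)\,\omega_{x_i}(dz)\Bigr].$$
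Integrating \eqref{IC} against $\omega_{x_i}$, whose mass is at most $\eta$, gives
\begin{equation}\label{weak}
\Pi-\eta C\leq\E L(x).
\end{equation}
It remains to show that $L\leq1$ everywhere.\footnote{Allowing prices above $v$ when $s\geq v$ would not affect the bound. Give them the same measure $\omega$ as the cap. Lowering all such prices to the cap then weakly increases $L$.}

Label the firms so that $x_1\leq\dots\leq x_N$. Tied firms carry equal weights, so we may assign all shoppers to firm 1. Ties after a deviation are negligible because the measures are atomless. Thus
$$\frac{L}{\lambda}=(1+b)J(x_1)+\int_{z>x_2}z\,\omega_{x_1}(dz)+\sum_{j\geq2}\Bigl[bJ(x_j)-\int_{z<x_1}z\,\omega_{x_j}(dz)\Bigr].$$
Put $\Delta_j=\kappa\psi(x_1)+b\psi(x_j)$ for $j\geq2$.

If $x_j=q(u)$, the integral in the $j$th bracket is $\kappa(\psi(x_1)+bu)^+=\Delta_j^+$. If $x_j<1$, the integral and $\Delta_j^+$ are both zero.

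If $x_1\geq1$, the first integral and $\Delta_2^-$ are both zero. Otherwise write $\max\{x_1,\ell\}=p(u)$. The first integral is then at most $b(\kappa u-\psi(x_2))^+=\Delta_2^-$, with equality when $x_2\geq c(u)$.

Since $1+b=n\kappa$, we conclude that
\begin{equation}\label{point}
\frac L\lambda\leq1+Nb+\sum_{j\geq2}(\Delta_j-\Delta_j^+)+\Delta_2^-=\frac1\lambda-\sum_{j\geq3}\Delta_j^-\leq\frac1\lambda.
\end{equation}
\done

Applying the bound to \eqref{ind} with $a=1/(1+\eta)$ gives an estimate that is used twice below:
\begin{equation}\label{low}
\tau(\eta)\geq1-\lambda+\lambda(1+\eta)^{-n}.
\end{equation}

\subsection{Attaining the bound}

We now build a scheme for which \eqref{weak} and \eqref{point} are equalities. Inequality \eqref{point} suggests its shape: when the lowest price is $p(u)$, at most one other firm should price below $q(u)$.

On $[0,T]$ consider the following equations for functions $f$ and $g$:
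\begin{equation}\label{volt}
f=\frac{\kappa\,(\kappa Z+bY_+)}{q\,(1+\kappa K)},\qquad
g=\frac{bc\,(\kappa Z+bY_-)}{p^2\,(1+\min\{bK,\eta\})},
\end{equation}
where
$$Z(u)=1+\int_u^Tf,\qquad Y_+(u)=\int_u^Tg,\qquad Y_-(u)=\int_u^Tg(w)\mathbf 1_{\{c(w)\leq p(u)\}}\,dw.$$
This is a linear Volterra system with a bounded nonnegative kernel and a bounded positive constant term. Successive approximation gives a unique bounded solution, and it is positive. The functions $Z$ and $Y_\pm$ are continuous, since $c$ is strictly monotone in each phase. Hence $f$ and $g$ are continuous too.

On $[0,T)$ define the positive functions
$$D_+=\frac{1+b}{q}-\frac bp,\qquad D_-=\frac{1-\kappa}{c}+\frac\kappa q,\qquad \alpha_+=\frac{q'}{q^2},\qquad\alpha_-=-\frac{p'}{p^2},$$
and define $\zeta_\pm$ by
\begin{equation}\label{zeta}
\zeta_\pm D_\pm=\kappa Z+bY_\pm.
\end{equation}
By \eqref{ode} and \eqref{volt}, $f=\alpha_+\zeta_+$ and $g=\alpha_-\zeta_-$. Define $\zeta$ on $(\ell,R)$ by $\zeta(q(u))=\zeta_+(u)$ and $\zeta(p(u))=\zeta_-(u)$. The two values agree at $u=0$.

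Let $\nu(dx)=dx/x^2$. A change of variables shows that $Z(u)=1+\int_{q(u)}^R\zeta\,d\nu$. Likewise, $Y_+(u)$ and $Y_-(u)$ are the integrals of $\zeta\,d\nu$ over those $y<1$ for which $I(y)$ contains $q(u)$ and $p(u)$, respectively. Finally, write $\hat x=c(u)$ if $x=p(u)$, and $\hat x=x$ if $x\geq1$.

The next inequality will take care of all the deviations that receive no weight under $\omega$.

\prop{5}{If $y>\ell$ and $\hat y\leq x<R$, then $\zeta(y)\leq\zeta(x)$.}

\pf We have $Y_+\geq Y_-$ and $D_--D_+\geq(1+b-\kappa)(1/c-1/q)\geq0$. Hence $\zeta_+\geq\zeta_-$.

Next, $D_+'=-(1+b)\alpha_+-b\alpha_-$. Differentiating \eqref{zeta} gives
$$D_+\zeta_+'=(1+b-\kappa)\alpha_+\zeta_++b\alpha_-(\zeta_+-\zeta_-)\geq0.$$

On $[0,u_1]$ we have $c=p$, so $D_-'=(1-\kappa)\alpha_--\kappa\alpha_+$. There, $Y_-(u)$ equals $\int_u^{u_1}g$ plus a continuous nonincreasing function. Thus $dY_-\leq-g\,du$ as measures, and
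$$D_-\,d\zeta_-\leq-\bigl[\kappa\alpha_+(\zeta_+-\zeta_-)+(1+b-\kappa)\alpha_-\zeta_-\bigr]du\leq0.$$
It follows that $\zeta$ is nondecreasing on $[p(u_1),R)\cap(\ell,R)$. This proves the claim for $y\geq p(u_1)$.

Finally, let $y=p(u)$ with $u>u_1$. Then $\hat y=c(u)=p(w)$ for some $w<u_1$. By \eqref{zeta} and the monotonicity just proved, and since $Y_-(u)=0$,
\begin{align*}
\zeta_-(u)D_-(u)&=\kappa Z(w)-\kappa\int_{q(w)}^{q(u)}\zeta\,d\nu\\
&\leq\zeta_-(w)\Bigl[D_-(w)-\frac{\kappa}{q(w)}+\frac{\kappa}{q(u)}\Bigr]=\zeta_-(w)D_-(u).
\end{align*}
Therefore $\zeta(y)\leq\zeta(\hat y)\leq\zeta(x)$. \done

We can now describe the prices. For $\ell<y<x<R$ put
$$k(y,x)=\begin{cases}\zeta(x)&\text{if }x>1\text{ and }y\in I(x),\\ \zeta(y)&\text{if }y<1\text{ and }x\in I(y),\\ 0&\text{otherwise.}\end{cases}$$
The first two regions meet only on the curve $(p(u),q(u))$, where either value may be used. Together they cover exactly the pairs with $x\geq\hat y$. By \textit{Proposition 5},
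\begin{equation}\label{sand}
\zeta(y)\,\mathbf 1_{\{x\geq\hat y\}}\leq k(y,x)\leq\zeta(x).
\end{equation}
Let $\mathbf d_R$ be the unit mass at $R$, and define
$$h(y)=\frac1n\Bigl(1+\int_y^Rk(y,x)\,\nu(dx)\Bigr),\qquad M_y=\frac{k(y,\cdot)\,\nu+\mathbf d_R}{h(y)},\qquad\theta=\frac1N\Bigl(\frac1R-\frac\beta\ell\Bigr).$$
The measure $M_y$ has mass $n$, and $\theta\geq0$ because $\ell\geq\beta R$. Form a finite measure on price vectors as follows.
\begin{enumerate}
\item Give mass $\theta$ to the vector $(R,\dots,R)$.
\item Distribute the lowest price $y$ of the remaining vectors according to $h\,d\nu$ on $(\ell,R)$.
\item Given $y$, draw $\xi$ uniformly from $(0,1)$. For $j=1,\dots,n$, let the $j$th other price be the least $x$ with $M_y[0,x]\geq\xi+j-1$.
\item Assign the $N$ prices to the firms in uniformly random order.
\end{enumerate}
Step 3 is systematic sampling, and it has three properties. The expected number of other prices in a set is the $M_y$-measure of that set. The number of other prices below $z$ is at most $\lceil M_y[0,z)\rceil$. The probability that there is none below $z$ is $(1-M_y[0,z))^+$.

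Normalize this measure to a probability, and pay a firm that is told $x$ the bonus
$$e(x)=\lambda(1+b)(\hat x-x)\quad\text{if }x<R,\qquad e(R)=\lambda(1+b)\,n\theta R\ell.$$
Firms at the cap are thus paid for not undercutting. If $u_1<T$, the very cheapest firms are also paid, for not raising their price.

\prop{6}{These prices and bonuses form a scheme with cap $R$, and $\Pi-\eta C=1$.}

\pf We work with the measure before normalization, and sum over firms. We count a deviator as winning all ties, which can only overstate its profit and makes no difference for $z<R$. Deviations below $\ell$ are worse than the deviation to $\ell$.

\textit{Recommendations below $R$.} The recommendation $x\in(\ell,R)$ has $\nu$-density $\mu=h(x)+m(x)$. Here $h(x)$ accounts for the event that it is the lowest price, and $m(x)=\int_\ell^xk(y,x)\,\nu(dy)$ for the event that it is not. By the definition of $k$,
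\begin{align*}
x=q(u):&\qquad nh=Z,\qquad m=Y_++\zeta_+(1/p-1/q);\\
x=p(u):&\qquad nh=Z+\zeta_-(1/c-1/q),\qquad m=Y_-.
\end{align*}
In both cases \eqref{zeta} gives
\begin{equation}\label{bal}
h+b\mu=\kappa nh+bm=\zeta(x)/\hat x.
\end{equation}
If $\hat x>x$, then $u>u_1$, so $m=0$ and $\mu=h$. In every case, therefore, obedience yields $\lambda\zeta(x)/\mu$, bonus included.

Let $S(z)$ be $\mu$ times the conditional probability that all rivals charge at least $z$. Condition \eqref{IC} follows if we show that
\begin{equation}\label{goal}
b\mu+S(z)\leq\zeta(x)/z\qquad\text{for }\ell\leq z\leq R.
\end{equation}

For $z\leq x$, \eqref{sand} gives
$$S(z)=h+\int_z^xk(y,x)\,\nu(dy)\leq h+\zeta(x)\Bigl(\frac1z-\frac1x\Bigr).$$
With \eqref{bal} this proves \eqref{goal}, with equality when $x>1$ and $z\in I(x)$. At $z=\ell$ we have $S=\mu$, so that
\begin{equation}\label{floor}
b\mu\leq\beta\zeta(x)/\ell\leq\zeta(x)/R.
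\end{equation}

For $x<z\leq\hat x$ we have $S(z)=h$, and \eqref{goal} follows from \eqref{bal}. For $z>\hat x$, we use \eqref{sand}, \eqref{bal} and \eqref{floor} in turn:
$$S(z)=\Bigl(h-\int_x^zk(x,x')\,\nu(dx')\Bigr)^+\leq\Bigl(h-\frac{\zeta(x)}{\hat x}+\frac{\zeta(x)}{z}\Bigr)^+=\frac{\zeta(x)}{z}-b\mu.$$
This is \eqref{goal}, with equality when $x<1$ and $z\in I(x)$. For $x=p(u)$ and $z=q(u)$, the first parenthesis equals $\zeta(x)/z-b\mu\geq0$. Hence
\begin{equation}\label{one}
M_{p(u)}[0,q(u))\leq1.
\end{equation}

\textit{The recommendation $R$.} Its mass is $\mu=\nu(\ell,R)+N\theta=1/((1+b)\ell)$. The part of this mass on which all rivals charge at least $z$ is $\nu(z,R)+N\theta=1/z-b\mu$. So every deviation to $z\in[\ell,R]$ yields $\lambda/\mu$. Obedience yields the profit $\lambda R(b\mu+\theta)/\mu=\lambda(1-n\theta R)/\mu$ and the bonus $\lambda n\theta R/\mu$, which also add up to $\lambda/\mu$.

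\textit{The value.} We have shown that \eqref{IC} holds, with equality for $\omega_x$-almost every $z$. A bonus is positive only at $p(u)$ with $u>u_1$, or at $R$ when $\ell>\beta R$. In both cases $\omega_x$ has mass exactly $\eta$. Hence \eqref{weak} is an equality.

Almost surely, the ordered prices satisfy $x_1\geq\ell$ and $x_2\geq\hat x_1$. They also satisfy $\Delta_j\geq0$ for $j\geq3$. This is clear if $x_1\geq1$, and if $x_1=p(u)$ it holds because \eqref{one} forces $x_3\geq q(u)$. Hence \eqref{point} is almost surely an equality, and $\Pi-\eta C=1$. \done

\subsection{Solving the repeated game}

For $\eta>0$, rescale the scheme of \textit{Proposition 6} to have cap $v$. Call the result $\mathcal S_\eta$, with profit $\Pi_\eta$ and cost $C_\eta$. Its prices lie in $[v\ell/R,v]\subseteq[\beta v,v]$. Let $\mathcal S_0$ be the monopoly scheme, given by $a=1$ in \eqref{ind}, with profit $v$ and cost $C_0=n\lambda v$. By \textit{Propositions 4} and \textit{6},
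\begin{equation}\label{opt}
v\tau(\eta)=\Pi_\eta-\eta C_\eta=\max\{\Pi-\eta C:\text{ schemes with cap at most }v\}.
\end{equation}
In particular, $\Pi_\eta-\eta C_\eta\geq v-\eta C_0$. For $\eta>0$ we have $\Pi_\eta<v$, and hence $C_\eta<C_0$. It follows from \eqref{opt} that $v\tau$ is Lipschitz with constant $C_0$.

\prop{7 (main result)}{Let $N\geq2$, $\lambda\in(0,1)$, $\delta\in(0,1)$ and $s>0$, and let $B$ be given by \eqref{B}.
(i) $\bar\Pi\leq B$, and $B<v$ if $\delta<\delta^*$.
(ii) If $s\geq(1-\beta)v$, then $\bar\Pi=B$.
(iii) For every $s$ there is $\delta_0<\delta^*$, depending on $N$, $\lambda$ and $s/v$, such that $\bar\Pi=B$ whenever $\delta\geq\delta_0$.}

\pf (i) The bound follows from \eqref{opt} and \textit{Proposition 1}. As $\eta\to0$ we have $T\to0$, so the system stops at $\kappa K=\eta$. Uniformly on $[0,T]$, $K'=\kappa+b+o(1)$ and $q'=\kappa+o(1)$. Since $\kappa+b=1/(n\lambda)$, this gives $\tau(\eta)=1-n\lambda\eta+o(\eta)$. The fraction in \eqref{B} therefore equals $v-\Pi^*$ at $\eta=0$ and has derivative $(\rho-\rho^*)(v-\Pi^*)$ there. The derivative is negative when $\delta<\delta^*$.

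For the other parts, call $\eta$ \textit{affordable} if $C_\eta\leq\rho(\Pi_\eta-\Pi^*)$. We use the following claim.

\textit{Claim.} If $\eta_0$ is affordable, and buyers do not wish to search under any $\mathcal S_\eta$ with $\eta\leq\eta_0$, then $\bar\Pi=B$.

If $0$ is affordable, then $\bar\Pi=v\geq B$ and we are done. Otherwise let $\bar\eta$ be the infimum of the affordable values. For any $\varepsilon>0$, the interval $[0,\eta_0]$ contains an affordable value and an unaffordable value, both within $\varepsilon$ of $\bar\eta$. Some lottery between the two schemes has $C=\rho(\Pi-\Pi^*)$. Buyers would not search even if they knew the outcome of the lottery, so $\bar\Pi\geq\Pi$ by \textit{Proposition 1}. By \eqref{opt} and the Lipschitz bound,
$$(1-\bar\eta\rho)(\Pi-\Pi^*)=\Pi-\bar\eta C-\Pi^*\geq v\tau(\bar\eta)-\Pi^*-2\varepsilon C_0.$$
By \eqref{low}, the right side is positive for small $\varepsilon$. Since $\Pi-\Pi^*=C/\rho\geq0$, this forces $\bar\eta\rho<1$. Dividing by $1-\bar\eta\rho$ and letting $\varepsilon\to0$ gives $\bar\Pi\geq B$, which proves the claim.

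(ii) The value $\eta_0=1/\rho$ is affordable, because $\Pi_{\eta_0}-\eta_0C_{\eta_0}=v\tau(\eta_0)>\Pi^*$. A buyer who expects the other firms to obey can save at most $(1-\beta)v\leq s$ by searching, whatever price she has seen. So the claim applies.

(iii) As $\eta\to0$ we have $\ell/R\to1$. Choose $\eta_0\in(0,1/\rho^*)$ so small that $v(1-\ell/R)\leq s$ for all $\eta\leq\eta_0$. Buyers do not search under these schemes. From $\Pi_{\eta_0}\geq v-\eta_0(C_0-C_{\eta_0})$ we get
$$\rho^*(\Pi_{\eta_0}-\Pi^*)-C_{\eta_0}\geq(1-\eta_0\rho^*)(C_0-C_{\eta_0})>0.$$
Hence $\eta_0$ is affordable for all $\rho$ above some number smaller than $\rho^*$, and the claim applies again. \done

\subsection{Varying transparency}

In this subsection we assume that
\begin{equation}\label{tr}
\lambda\geq\frac{N-2}{2N-2},
\end{equation}
which is equivalent to $b\leq\kappa$. Then $u_1=T$, bonuses are paid only at the cap, and $\eta$ enters \eqref{ode} only through the stopping rule. The system reduces to a single equation. Write
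$$\tau=1-\lambda+\lambda W,\qquad\gamma=b/\kappa=n\beta,$$
and define
\begin{equation}\label{V}
H=\eta W+\frac{(n-1)\eta-2(1-W)}{N},\qquad V=W-\frac{\gamma H}{1+\gamma\eta}.
\end{equation}

\prop{8}{Under \eqref{tr}, $W$ is the solution of
\begin{equation}\label{W}
(1+\eta)\,W'(\eta)=-\,n\,\frac{V^+\,(W+Nb)}{V^++Nb},\qquad W(0)=1.
\end{equation}
If $s\geq v$ and $\delta<1-1/N$, then $\bar\Pi$ is strictly decreasing in $\lambda$ on the range \eqref{tr}.}

\pf Suppose first that the system stops at $\kappa K=\eta$, with $\ell>\beta R$. Equations \eqref{Iq} and \eqref{Ip} become
$$R(1+\eta)=1+N\kappa^2T,\qquad\ell(1+\gamma\eta)=1+b(b+\kappa-1)T.$$
Eliminate $T$ and substitute $1/R=1-\lambda(1-W)$. The result is
\begin{equation}\label{V2}
\Bigl((1+b)\frac\ell R-b\Bigr)(1+\gamma\eta)=W+\frac\gamma N\bigl(2(1-W)-(n-1)\eta\bigr).
\end{equation}
The right side equals $V(1+\gamma\eta)$, so $V=(1+b)\ell/R-b>0$. By \eqref{ode},
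$$\tau'(\eta)=-\frac{q'(T)}{R^2\kappa K'(T)}=-\frac{\tau}{1+\eta}\cdot\frac{(1+b)\ell-bR}{\kappa\ell+bR}=-\frac{\tau}{1+\eta}\cdot\frac{nV}{V+Nb}.$$
Since $\tau=\lambda(W+Nb)$, this is \eqref{W}. If $V$ reaches zero at some $\eta$, then $W$ is constant from there on. The right side of \eqref{V2} is then nonincreasing in $\eta$, so $V\leq0$ and \eqref{W} continues to hold.

Next we show that $H\geq0$ along the solution. By \eqref{low},
$$NH\geq(2+N\eta)(1+\eta)^{-n}+(n-1)\eta-2.$$
The right side vanishes at $\eta=0$. Its derivative is $(n-1)[1-(1+N\eta)(1+\eta)^{-N}]$, which is nonnegative by Bernoulli's inequality.

Now fix a point $(\eta,W)$ with $W>0$ and $H\geq0$. Since $H$ does not involve $b$ and $\gamma$ increases with $b$, the quantity $V^+$ lies in $[0,W]$ and is nonincreasing in $b$. The fraction in \eqref{W} increases with $V^+$, and for fixed $V^+\leq W$ it is nonincreasing in $b$. So the right side of \eqref{W} is nondecreasing in $b$. It is also locally Lipschitz in $W$. By the comparison theorem for scalar differential equations, $W(\eta)$ is nondecreasing in $b$, that is, nonincreasing in $\lambda$.

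For $s\geq v$ we have $\Pi^*=(1-\lambda)v$, and \textit{Proposition 7} gives
$$\bar\Pi=v\,[1-\lambda(1-\varphi)],\qquad\varphi=\inf_{0\leq\eta<1/\rho}\frac{W(\eta)}{1-\eta\rho}.$$
The number $\varphi$ is nonincreasing in $\lambda$, and $\varphi<1$ because $\delta<\delta^*=1-1/N$. Hence $\lambda(1-\varphi)$ is strictly increasing. \done

For $N=2$ the solution of \eqref{W} is $W=1/(1+\eta)$. When $s\geq v$ and $\delta\leq1/2$, the maximal duopoly profit is therefore
$$\bar\Pi=v\,[1-\lambda(1-2\delta)^2].$$

Under \eqref{tr} we can also count the firms that charge $v$. This gives a second range of search costs on which the formula is exact, and often removes the need for the mediator to bear any risk.

\prop{9}{Assume \eqref{tr} and $s/v\geq\min\{1-\beta,\ 1-\delta+3/N\}$. Then $\bar\Pi=B$. If in addition $\delta\geq1/(N-1)$, the supremum is unchanged when side payments must sum to zero in every realization.}

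\pf By the claim in the proof of \textit{Proposition 7}, only schemes with $\eta\leq1/\rho$ are needed. Since $c=p$, we have $Y_+=Y_-$. By \eqref{ode} and \eqref{volt}, the function $(1+\kappa K)Z+(1+bK)Y_+$ has derivative zero. Comparing its values at $0$ and at $T$, and using \eqref{sand}, we get
$$nh(y)\leq1+\int_\ell^R\zeta\,d\nu=Z(0)+Y_+(0)=1+\kappa K(T)\leq1+\eta\leq1/\delta.$$
So $M_y$ has an atom of mass at least $n\delta$ at the cap. Consequently at most $n(1-\delta)+2$ firms charge less than $v$, and if $n\delta\geq1$ at least one firm charges $v$.

The case $s\geq(1-\beta)v$ is covered by \textit{Proposition 7}. Suppose instead that $s\geq(1-\delta+3/N)v$. Tell a buyer, free of charge, the unordered list of the $n$ prices that she has not seen. Suppose that $d\geq1$ of them are below $v$, since otherwise search is useless. Let $F$ be the number of searches needed to find the first of these. Then $\E F=N/(d+1)$ and $\E[F-j\mid F>j]=(N-j)/(d+1)\leq\E F$. It follows that
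$$\E\min\{F,j\}\geq\Pr(F\leq j)\,\frac{N}{d+1}.$$
A plan that gives up after $j$ failures costs at least $s\,\E\min\{F,j\}$ and saves at most $v\Pr(F\leq j)$. Since $(d+1)/N\leq1-\delta+3/N$, no plan is profitable. The claim now gives $\bar\Pi=B$.

Finally, let $n\delta\geq1$. In each period collect $C/N$ from every firm and divide the proceeds equally among the firms told to charge $v$. By symmetry, the expected bonus given each recommendation is unchanged, so \eqref{IC} still holds. The payments now always sum to zero. \done

Three questions remain open. When both $s$ and $\delta$ are small, the buyers' option to search may constrain the cartel, and we have only the bounds of \textit{Propositions 2} and \textit{7}. When $s\geq v$, formula \eqref{B} is exact for all $\lambda$, but we have proved that it is monotone in $\lambda$ only under \eqref{tr}. Lastly, we have not determined how close firms can come to $B$ without a mediator or without side payments.

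\section*{References}
\noindent
\textbf{Bernheim, B.D. and Madsen, E. (2017)}: \textit{Price Cutting and Business Stealing in Imperfect Cartels}, American Economic Review 107, 387-424.\\
\textbf{De Tullio, J. and Puleio, G. (2021)}: \textit{Sustainability of Collusion and Market Transparency in a Sequential Search Market: a Generalization}, arXiv:2105.02094.\\
\textbf{Goldl\"ucke, S. and Kranz, S. (2012)}: \textit{Infinitely Repeated Games with Public Monitoring and Monetary Transfers}, Journal of Economic Theory 147, 1191-1221.\\
\textbf{Graham, D. and Marshall, R. (1987)}: \textit{Collusive Bidder Behavior at Single-Object Second-Price and English Auctions}, Journal of Political Economy 95, 1217-1239.\\
\textbf{Hart, S. and Schmeidler, D. (1989)}: \textit{Existence of Correlated Equilibria}, Mathematics of Operations Research 14, 18-25.\\
\textbf{Jann, O. and Schottm\"uller, C. (2015)}: \textit{Correlated Equilibria in Homogeneous Good Bertrand Competition}, Journal of Mathematical Economics 57, 31-37.\\
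\textbf{Janssen, M., Moraga-Gonz\'alez, J.L. and Wildenbeest, M. (2005)}: \textit{Truly Costly Sequential Search and Oligopolistic Pricing}, International Journal of Industrial Organization 23, 451-466.\\
\textbf{Kawai, K., Nakabayashi, J. and Ortner, J. (2024)}: \textit{The Value of Privacy in Cartels: An Analysis of the Inner Workings of a Bidding Ring}, working paper.\\
\textbf{Levin, J. (2003)}: \textit{Relational Incentive Contracts}, American Economic Review 93, 835-857.\\
\textbf{Myerson, R. (1997)}: \textit{Dual Reduction and Elementary Games}, Games and Economic Behavior 21, 183-202.\\
\textbf{Ortner, J., Sugaya, T. and Wolitzky, A. (2024)}: \textit{Mediated Collusion}, Journal of Political Economy 132, 1247-1289.\\
\textbf{Pavlov, G. (2023)}: \textit{Correlated Equilibria and Communication Equilibria in All-Pay Auctions}, Review of Economic Design, doi:10.1007/s10058-023-00333-x.\\
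\textbf{Petrikaite, V. (2016)}: \textit{Collusion with Costly Consumer Search}, International Journal of Industrial Organization 44, 1-10.\\
\textbf{Stahl, D. (1989)}: \textit{Oligopolistic Pricing with Sequential Consumer Search}, American Economic Review 79, 700-712.\\
\textbf{Varian, H. (1980)}: \textit{A Model of Sales}, American Economic Review 70, 651-659.

\end{document}
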